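# No Fresh Masks: Deterministic Masking at a Constant Leakage Rate from Random Local Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked circuits consume large amounts of randomness, so designers reuse or expand it. Existing guarantees for doing so cover a bounded number of probes, whereas a noisy trace carries information about a constant fraction of all wires, including those that produce the masks.

We show that, at sufficiently high constant noise, masking needs no fresh randomness after a leak-free initialization. We assume either that Goldreich's random local function with cubic output length is weakly pseudorandom for some predicate, or that an exponentially secure pseudorandom generator of linear size and fourfold stretch exists. The $R$ random gates of any masked circuit can then be replaced by a deterministic circuit of size $O(R)+\mathrm{poly}(\lambda)$, where $\lambda$ is the security parameter. Every wire of this circuit may leak independently with probability $p$, for any $p$ below a fixed constant. For efficient adversaries with polynomially many traces, it is as good as a true random generator that reveals each bit with probability $4p^2$. We also give a necessary and sufficient condition for such linear-size generators to exist. The results are asymptotic, and the constants are not practical.

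**Keywords:** Side-channel attacks · Masking · Randomness reuse · Random probing

## 1 Introduction

Masking protects a computation by replacing each sensitive value with random shares [ISW03]. Keeping the shares random requires a steady supply of new bits, and this supply is a major cost of the countermeasure.

**Randomness reuse.** Hadžić, Cassiers, Primas, Mangard and Bloem [HCP+24] measure what happens when the supply is cut back. Their tool Quantile bounds the information leaked by single wires of ciphers that reuse masks across rounds, or that use no masks beyond those of the input sharing [GMKM18, SM21]. Several of these designs show no detectable first-order leakage. The authors leave two directions open: security against attacks that combine many wires, such as soft analytical attacks [VGS14], and better ways of reusing masks. Together they raise a basic question. Can a circuit live on its initial randomness when the adversary uses the whole of every trace?

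**Noisy leakage.** The difficulty is that noisy leakage [PR13] grows with the computation. We work in the random probing model, where each wire is revealed with probability $p$. For constant $p$, this covers Gaussian noise of constant variance [DDF19]. A mask that is reused on $k$ wires stays hidden with probability only $(1-p)^k$. A pseudorandom generator leaks a constant fraction of its own wires, and masking it by the usual methods consumes more bits than it produces. Generators that tolerate a fixed number of probes [IKL+13, CGZ20, GIS22] give no guarantee once $p$ times the circuit size exceeds that number.

**Contributions.** We answer the question positively, for computationally bounded adversaries and small constant $p$.

- We identify the hardness needed to generate masks at constant cost per bit. Such a generator exists if and only if some circuit, given its own leakage, has output pseudoentropy exceeding its input length by a constant fraction of its size (Theorem 1).
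- We obtain this condition from either of two assumptions that do not mention leakage (Theorem 2). One concerns random local functions and asks only for advantage at most $1/3$ against polynomial-size circuits. The other is the existence of an exponentially secure linear-size generator with fourfold stretch.
- Under either assumption, we remove the random gates of an arbitrary masked circuit, at a constant-factor cost plus an additive $\mathrm{poly}(\lambda)$. Information-theoretic bounds on secret recovery at rate $p+4p^2$ become computational bounds for the deterministic circuit at rate $p$ (Corollary 1).

To our knowledge, this is the first derandomization of general masked circuits at a constant leakage rate. Some computational assumption is unavoidable (Remark 1).

Section 2 fixes the model. Section 3 presents the generator, Section 4 the assumptions and Section 5 the application to masking. Section 6 compares with earlier work, and Section 7 concludes. The two theorems are proved in Appendices A and B.

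## 2 Preliminaries

**Notation.** Efficient adversaries are circuits of size polynomial in $\lambda$, and $\approx$ denotes indistinguishability by them up to negligible advantage. PPT means probabilistic polynomial time. Logarithms are binary, and probabilities used by algorithms are rational.

We write $\mathrm{Ber}(q)$ for a random subset that contains each element independently with probability $q$. For a random set $B$, we write $B\preceq q$ if it can be coupled with $B'\sim\mathrm{Ber}(q)$ so that $B\subseteq B'$ except with negligible probability.

### 2.1 Side-Channel Leakage

Circuits consist of binary XOR and AND gates, and of NOT, identity, constant and two-output copy gates. Each wire is read at most once, so all fan-out is explicit. The *size* of a circuit is its number of wires. A stateful circuit reads and overwrites its memory in each clock cycle. A masked circuit may also have random gates, each of which outputs a fresh uniform bit per cycle.

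The *$p$-leakage* of a cycle is a fresh set $W\sim\mathrm{Ber}(p)$ of wires together with their values. Leakage of each bit as $\pm1$ plus independent $\mathcal N(0,\sigma^2)$ noise can be simulated from $p$-leakage when $p\ge\sigma^{-1}\sqrt{2/\pi}$ [HCP+24, Example 1].

**Definition 1** (Mask generator). A *mask generator* is a PPT algorithm that, on input $(1^\lambda,1^R)$, samples a public deterministic stateful circuit $G$. This circuit has no inputs and outputs $O_t\in\{0,1\}^R$ in cycle $t$. Its memory is initialized uniformly and without leakage. Its output wires count as wires of the circuit that consumes them. The generator has *linear size* if $G$ has size $O(R)+\mathrm{poly}(\lambda)$ and $\mathrm{poly}(\lambda)$ memory bits, with polynomials independent of $R$.

The generator is *$(p,q)$-secure* if there is a PPT simulator, given $G$, of the following form. In cycle $t$, it draws a set of wires $W_t\sim\mathrm{Ber}(p)$ and computes from $(G,W_1,\dots,W_t)$ a set $B_t\subseteq[R]$ of *exposed* outputs. It receives $U_t|_{B_t}$ for a fresh uniform $U_t\in\{0,1\}^R$. It then assigns values to $W_t$, producing leakage $L_t^*$. For all polynomials $R$ and $n_{\mathsf{Adv}}$, we require:

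1. $\big(G,(L_t,O_t)_{t\le n_{\mathsf{Adv}}}\big)\approx\big(G,(L^*_t,U_t)_{t\le n_{\mathsf{Adv}}}\big)$, where $L_t$ is the real $p$-leakage of $G$.
2. Except with negligible probability over $(G,W_1,\dots,W_{t-1})$, we have $B_t\preceq q$ conditionally on these variables.

### 2.2 Pseudoentropy

We use a conditional Shannon version of the notion of [HILL99], in the relaxed form that lets the condition vary [Rey11]. We say that $Y$ has *pseudoentropy $k$ given $V$* if the following holds for every polynomial $t$ and all large $\lambda$. There is a pair $(V',Y')$ with $\mathrm H(Y'|V')\ge k$ that no circuit of size $t$ distinguishes from $(V,Y)$ with advantage above $1/t$. Replacing $V$ by an efficient function of $V$ preserves this property.

**Definition 2** (Surplus generator). Consider a PPT algorithm that samples a deterministic circuit $F:\{0,1\}^n\to\{0,1\}^\ell$ of size at most $S$. Here $n\ge\lambda$, $\ell$ and $S$ are efficiently computable and polynomially bounded in $\lambda$. It is a *surplus generator* if there are constants $\alpha,\delta>0$ such that, for uniform $X$, the output $F(X)$ has pseudoentropy $n+\alpha S$ given $F$ and the $\delta$-leakage of all its wires.

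### 2.3 Hash Functions and Expanders

**Proposition 1** ([IKOS08]). *For $N\le N'$, there is a pairwise independent family of functions $\{0,1\}^{N'}\to\{0,1\}^N$, evaluated from key and input by one efficiently constructible circuit of size $O(N')$.*

By the leftover hash lemma [HILL99], such a family maps a source of min-entropy $N+e$ to within $2^{-e/2}$ of uniform, jointly with the key.

**Proposition 2** ([CRVW02]). *For every $\eta>0$ there are constants $d\ge12$, $d'$ and $\gamma>0$ with the following property. For all large $N$, one can efficiently construct a bipartite multigraph with $N$ left vertices of degree $d$ and at most $\eta N$ right vertices of degree at most $d'$. Every left set $T$ with $|T|\le\gamma N$ has a neighbourhood $\Gamma(T)$ of size at least $\frac78d|T|$.*

The degree conditions are obtained by starting from a smaller $\eta$, duplicating right vertices, and splitting those of large degree. For $|T|\le\gamma N$, at least $2|\Gamma(T)|-d|T|\ge\frac34d|T|$ right vertices meet exactly one edge from $T$. We call them *unique neighbours* of $T$.

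## 3 Generating Masks under Leakage

**Theorem 1.** *If a surplus generator exists, then there are a constant $p_0>0$ and a linear-size mask generator that is $(p,4p^2)$-secure for every constant $0<p\le p_0$. Conversely, if a linear-size mask generator is $(p,q)$-secure for some constants $p,q\in(0,1)$, then a surplus generator exists.*

This section gives the construction and three lemmas about it. The proofs are in Appendix A. The surplus pays for the entropy lost to leakage. An extractor, which itself leaks, confines the adversary's knowledge to a sparse set of individual bits. The main task is to keep this set as harmless as independent probes, however long the generator runs.

### 3.1 The Round Function

Fix a surplus generator, and note that $n+\alpha S\le\ell\le S$. Put
$$\eta=\alpha/8,\qquad c=\lceil4/\eta\rceil,\qquad N=\lfloor\lambda(n+\alpha S/2)\rfloor .$$
Sample, once and for all, independent circuits $F_1,\dots,F_\lambda$, uniform permutations $\pi_1,\dots,\pi_\lambda$ of their input coordinates, and a hash function $h:\{0,1\}^{\lambda\ell}\to\{0,1\}^N$ from Proposition 1.

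Take the graph of Proposition 2, and call its left vertices *positions* and its right vertices *variables*. For an assignment $a$ to the variables, let $(Aa)_i$ be the XOR of the values at the ends of the $d$ edges of position $i$.

Divide the positions into *blocks* of $c^2$, the last possibly shorter. Each block has its own bits $b_1,\dots,b_c,b'_1,\dots,b'_c$, and assigns distinct products $b_ub'_v$ to its positions. This defines a map $Q(b)$ with at most $\eta N$ input bits for large $N$.

A *register* is a string $s=(x_1,\dots,x_\lambda,a,b)$ with $x_i\in\{0,1\}^n$. One round computes
$$\Phi(s)=h\big(F_1(\pi_1x_1),\dots,F_\lambda(\pi_\lambda x_\lambda)\big)\oplus Aa\oplus Q(b).\tag{1}$$
The register length $M$ is at most $\lambda n+\alpha\lambda S/4$. The first $M$ bits of $\Phi(s)$ form the next register. The other $N-M\ge\alpha\lambda S/4-1$ bits are the output of the round. A round has size $O(\lambda S)$, which is a constant per output bit.

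We join the parts of (1) by identity gates, so that each wire has one owner:

- each $F_i$, the hash function and each block own the wires of their circuits;
- each variable owns its input wire and its copy tree;
- each position owns the wires entering and leaving the XOR gates that form its sum in (1).

Blocks, variables and positions own at most $w=O(1)$ wires each. Wires outside the $F_i$ are called *outer*. Their layout does not depend on the sampled parameters.

### 3.2 Exposed Positions

A *pattern* $(Z,W)$ consists of a set $Z$ of register bits that are already exposed and a set $W$ of leaking outer wires. Let $K^0$ be the set of variables that lie in $Z$ or own a wire of $W$. Let $B^0$ be the set of positions that own a wire of $W$.

Starting from $B=B^0$, repeatedly add to $B$ any position with at least $d/2$ edges into $K^0\cup\Gamma(B)$. The final set $B=B(Z,W)$ consists of the *exposed positions*. It is increasing in $(Z,W)$. Put $K=K^0\cup\Gamma(B)$. A block is *spoiled* if it has a register bit in $Z$, a wire in $W$ or a position in $B$.

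Let $\beta=\gamma/(2c^2)$. A pattern is *typical* if each $x_i$ has at most $\delta n/2$ bits in $Z$, at most $\beta N$ wires of $h$ leak, and at most $\beta N$ blocks are spoiled. In that case $|B|\le\gamma N/2$.

**Lemma 1** (Exposure does not spread). *Let $p>0$ be a sufficiently small constant and $q=p^{1/13}$. If $Z\preceq q$ and $W\sim\mathrm{Ber}(p)$ is independent of $Z$, then $B(Z,W)\preceq q$, and the pattern is typical except with negligible probability.*

Fix a typical pattern. Every nonempty subset of $B$ has a unique neighbour, so the rows of $A$ indexed by $B$ are linearly independent. Hence $\Phi(s)|_B$ is exactly uniform for uniform $s$. Moreover, we can efficiently sample $s$ conditionally on $\Phi(s)|_B=u$: choose the $x_i$ and $b$ uniformly, and then choose a uniform solution $a$ of the resulting linear system. Call this sampler $\mathsf{Inv}(u)$.

Let $\mathsf{View}(s)$ consist of the description of $\Phi$, the bits $s|_Z$, the values on $W$, and a fresh $p$-leakage of the $F_i$.

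**Lemma 2** (One round). *Let $p\le\delta/4$, and let $s\in\{0,1\}^M$ and $U\in\{0,1\}^N$ be uniform. Uniformly over typical patterns,*
$$\big(\mathsf{View}(s),\Phi(s)\big)\approx\big(\mathsf{View}(\mathsf{Inv}(U|_B)),U\big).$$

### 3.3 From Rounds to Clock Cycles

Lemma 2 simulates the past from the future, while Definition 1 asks for an online simulator. We therefore separate consecutive cycles by XOR trees.

Consider a complete binary XOR tree with a wire leaving each leaf and each gate. Some leaves are exposed and some wires leak. The tree is *exposed* if every path from an unexposed leaf to the output, including the output wire, contains a leaking wire.

**Lemma 3** (XOR trees). *Fix the values of the exposed leaves, and let the other leaves be uniform. If the tree is not exposed, then its output is uniform and independent of its leakage. If at most half of the leaves are exposed and wires leak at rate $p\le1/10$, then the tree is exposed with probability at most $10p$.*

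Let $\Lambda$ be the power of two in $[\lambda,2\lambda)$. The *basic generator* stores $M$ rows of $\Lambda$ bits. A cycle has three steps.

**Step 1 (Compression).** Sum each row with an XOR tree. This gives the first register.

**Step 2 (Expansion).** Apply $J=\lceil(R+M\Lambda)/(N-M)\rceil$ unrolled rounds.

**Step 3 (Update).** Release $R$ of the round outputs and overwrite the memory with $M\Lambda$ others. Discard the rest and the last register.

The final generator runs 32 independent basic generators and sums their outputs coordinatewise with XOR trees of depth five. It has linear size.

## 4 Obtaining a Surplus

For a predicate $P:\{0,1\}^k\to\{0,1\}$, a *random local function* [Gol00] with $m$ outputs is given by a list $\mathcal H$ of $m$ independent uniform $k$-tuples of distinct elements of $[n]$. It maps $x\in\{0,1\}^n$ to $f_{\mathcal H}(x)=(P(x|_e))_{e\in\mathcal H}$.

**Assumption 1.** There is a predicate $P$ of constant arity such that, with $m=n^3$ and $X,U$ uniform, every polynomial-size circuit family distinguishes $(\mathcal H,f_{\mathcal H}(X))$ from $(\mathcal H,U)$ with advantage at most $1/3$ for all large $n$.

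This is the cubic case of the assumption used in [DV21], stated for circuits. For predicates with a coordinate of full influence, Applebaum [App13] derives such weak pseudorandomness from one-wayness at a larger polynomial output length.

**Assumption 2.** There are a constant $\kappa\in(0,1]$ and efficiently constructible circuits $F:\{0,1\}^n\to\{0,1\}^{4n}$ of size $O(n)$ such that, for all large $n$, circuits of size $2^{\kappa n}$ distinguish $F(X)$ from uniform with advantage at most $1/3$.

**Theorem 2.** *Each of Assumptions 1 and 2 implies that a surplus generator exists.*

The proof is in Appendix B. Under Assumption 2, a reduction has time to enumerate the leaked values. Under Assumption 1 it does not, since linearly many seed bits leak. Instead, it guesses just two bits of the challenge seed, a zero and a one, and lets them stand in for all the leaked bits.

## 5 Application to Masked Circuits

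Let $C$ be a polynomial-size stateful masked circuit with $R$ random gates, whose initial memory encodes a secret. Let $C^G$ be the deterministic circuit in which the generator of Theorem 1 drives the wires that left those gates. If $C$ computes its function for all values of its random gates, then so does $C^G$. The inputs of each cycle may be known to the adversary or chosen adaptively.

**Corollary 1.** *Under Assumption 1 or 2, the circuit $C^G$ has size $O(|C|)+\mathrm{poly}(\lambda)$. For every constant $0<p\le p_0$, with $p'=p+4p^2$, the following hold.*

1. *Suppose that no adversary, even an unbounded one, recovers the secret with probability above $r$ from $n_{\mathsf{Adv}}=\mathrm{poly}(\lambda)$ cycles of $C$ with $p'$-leakage. Then no efficient adversary recovers it with probability above $r+\mathrm{negl}(\lambda)$ from as many cycles of $C^G$ with $p$-leakage.*
2. *Let $\mathcal G$ be a family of wire sets of $C$ that is closed under subsets and contains $\mathrm{Ber}(p')$ except with negligible probability. Suppose that a PPT simulator, given the inputs and outputs of $C$, simulates online the values on any sequence of sets from $\mathcal G$. Then the $p$-leakage of $C^G$ over polynomially many cycles is PPT-simulatable from the inputs and outputs, up to computational indistinguishability.*

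*Proof.* Since $G$ has no inputs, an efficient attack is an efficient function of the stream in Definition 1. We may therefore replace this stream by the simulated one. The circuit $C$ then runs on uniform bits $U_t$. The adversary sees its $p$-leakage and a function of the bits $U_t|_{B_t}$.

For the first claim, thin the $p'$-leakage of $C$ into a $p$-leakage and an independent $4p^2$-leakage of the random gates. Using the coupling in Definition 1, sample $W_t$ conditionally on the latter set, which then contains $B_t$ except with negligible probability. Only this sampling of positions may be inefficient.

For the second claim, the leaking wires of $C$ together with $B_t$ form a set in $\mathcal G$, except with negligible probability. This set is sampled efficiently, so the two simulators compose. □

Compilers that tolerate a constant rate using fresh randomness are known [Ajt11, ADF16, AIS18]. The hypothesis of the second claim is what a proof by a probing threshold per gadget and a Chernoff bound provides. By Section 2.1, the conclusions for $C^G$ also hold under Gaussian noise with $\sigma\ge p^{-1}\sqrt{2/\pi}$.

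*Remark 1.* A standard counting argument shows that hardness is needed. Take a deterministic circuit with $m$ memory bits, initialized by an efficient encoding of a secret bit. Suppose that, on a fixed input sequence, the memory always determines this bit. Two runs with different secrets then differ on some wire in every cycle. A union bound over the $2^m$ initial states shows that the leakage of $\lceil(m+\lambda)/p\rceil$ cycles determines the secret, except with probability $2^{-\lambda}$. If the secret is nevertheless computationally hidden, then the map from the secret and all coins of this experiment to the adversary's view is one-way.

## 6 Related Work

### 6.1 Masking with Little Randomness

Ishai, Sahai and Wagner [ISW03] give deterministic stateful circuits that are computationally secure against $t$ probes per cycle. Robust pseudorandom generators [IKL+13, CGZ20] make the randomness needed against $t$ probes nearly independent of the circuit size. Goyal, Ishai and Song [GIS22] reach $O(t\log(t|C|))$ bits.

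The closest feasibility result is due to Ishai and Song [IS25]. From subexponentially secure one-way functions, they build stateful circuits without fresh randomness that tolerate the leakage of $t$ parities or $t$ disjunctions of wires. Their leakage functions are global, so the two models are incomparable. In all these works, a leakage budget $t$ is fixed first and the circuit is built around it. In our setting, every added wire adds leakage at the same rate.

Quantile [HCP+24] gives concrete bounds for existing designs. Our result covers all wires jointly, but it concerns a new generator and says nothing about those designs.

### 6.2 Leakage-Resilient Stream Ciphers

The ciphers of [DP08, Pie09] tolerate a bounded amount of leakage per round. The amount is logarithmic under polynomial hardness, and can be a constant fraction of the key under exponential hardness. An output block is pseudorandom before the leakage of its own round is seen, and retains high pseudoentropy afterwards. This does not suffice for an arbitrary masked circuit, where one known parity of the masks can undo a sharing. Definition 1 restricts the loss to individual bits at positions dominated by independent sampling.

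### 6.3 Origins of the Techniques

Repetition followed by hashing goes back to [HILL99]. The sum of a sparse linear map and a quadratic map is the design of the small-bias generator of [MST06]. Adding a small-bias string was used as a local extractor in [AIK08], and small-bias generators that tolerate $t$ probes appear in [IKL+13]. Weak local generators are amplified, without leakage, in [AK19]. Our use of the minimax theorem follows [BSW03].

The self-filling sets of Appendix A are the internally spanned sets of bootstrap percolation [AL88]. Lemma 4 is in the spirit of the comparisons with independent percolation in [LSS97, DGR+20], and we give a direct proof.

## 7 Conclusion and Future Work

Under either of our assumptions, an initial secret seed can supply a masked circuit for any polynomial number of traces, while every wire leaks at a small constant rate. The amortized cost is a constant number of gates per mask bit.

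The threshold $p_0$ is very small and depends on the constants in the assumption. Practical parameters, glitches and transitions remain to be treated. We also do not know whether every linear-size pseudorandom generator with linear stretch yields a surplus generator, or whether one-way functions suffice at a constant rate when polynomial overhead is allowed.

## A Proof of Theorem 1

### A.1 Unions of Random Connected Sets

**Lemma 4.** *In a finite graph of maximum degree at most $\Delta\ge1$, select each nonempty connected vertex set $T$ independently with probability $\varepsilon^{|T|}$, where $0<7\Delta\sqrt\varepsilon\le1$. The union of the selected sets can be coupled to lie inside $\mathrm{Ber}(7\Delta\sqrt\varepsilon)$.*

*Proof.* Put $r=\sqrt\varepsilon$ and draw $X\sim\mathrm{Ber}(r)$. We process the connected sets one at a time. For the current set $T$, fix an order of its $t$ elements, and let $j$ be the length of the longest initial segment contained in $X$. With probability $\varepsilon^tr^{-j}\le r^t$, act as follows:

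- if $j<t$, add the $(j+1)$-st element to $X$;
- if $j=t$, select $T$ and redraw $X\cap T$ from $\mathrm{Ber}(r)$.

Let $\mu$ be the law of $\mathrm{Ber}(r)$ on $T$, and let $I\subseteq T$ have initial segment length $j$. The probability of selecting $T$ and ending with $X\cap T=I$ is $\varepsilon^t\mu(I)$. To end in $I$ without selecting $T$, we either start in $I$ and do nothing, or start with one of its first $j$ elements missing and add it. This has probability
$$\mu(I)\Big(1-\varepsilon^tr^{-j}+\sum_{i=1}^j\frac{1-r}{r}\,\varepsilon^tr^{-(i-1)}\Big)=(1-\varepsilon^t)\mu(I).$$
By induction, the selections are independent with the required probabilities, and $X$ remains a $\mathrm{Ber}(r)$ set independent of them.

Give each pair $(v,T)$ with $v\in T$ an independent mark with probability $r^{|T|}$. Using an extra coin, we can implement the step for $T$ so that it adds $v$ only if $(v,T)$ is marked. Let $X^+$ consist of the initial $X$ and all vertices with a mark. Then $X\subseteq X^+$ throughout, so $X^+$ contains every selected set.

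Vertices belong to $X^+$ independently. Each lies in at most $(e\Delta)^t$ connected sets of size $t$, so it belongs to $X^+$ with probability at most $r+\sum_{t\ge1}(e\Delta r)^t\le7\Delta r$. □

### A.2 Proof of Lemma 1

By monotonicity, we may take $Z\sim\mathrm{Ber}(q)$. All memberships in $K^0$ and $B^0$ are then independent. For small $p$, their probabilities are at most $q+wp\le2q$ and $wp\le q^{12}$, respectively.

Call two positions adjacent if they share a variable. The resulting graph has degree at most $\Delta=dd'$. Call a set $T$ of positions *self-filling* if it has an order in which each element either lies in $B^0$ or has at least $d/2$ edges into the union of $K^0$ and the neighbourhood of the earlier elements. This event is increasing, and depends only on $B^0\cap T$ and $K^0\cap\Gamma(T)$. Every self-filling set is contained in $B$. The connected components of $B$ are self-filling, as are the initial segments of the process that defines $B$.

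**Self-filling sets are unlikely.** Let $T$ be self-filling, of size $t\le\gamma N$. Order its edges according to the order of $T$, and call the first edge into each variable *new*. By expansion, at most $dt/8$ edges are not new. A new edge that counts towards the threshold of its position must end in $K^0$. Therefore
$$\tfrac d2\big(t-|B^0\cap T|\big)\le\tfrac{dt}8+|K^0\cap\Gamma(T)|,$$
and so
$$|B^0\cap T|\ge t/4\quad\text{or}\quad|K^0\cap\Gamma(T)|\ge dt/4.\tag{2}$$
Since $d\ge12$, a fixed set of size $t\le\gamma N$ is self-filling with probability at most
$$(2q^3)^t+\big(2^d(2q)^{d/4}\big)^t\le\varepsilon^t,\qquad\varepsilon=2^{d+4}q^3.$$

If $|B|>\gamma N$, then (2) applies to an initial segment of size $\lfloor\gamma N\rfloor$. This forces $|B^0|+|K^0|\ge\lfloor\gamma N\rfloor/4$, which for small $q$ has probability $2^{-\Omega(N)}$ by the Chernoff bound.

**Domination.** List the connected sets of size at most $\gamma N$ by nonincreasing size. Skip a set if it meets or is adjacent to one already accepted. Otherwise, query whether it is self-filling, and accept it if so.

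When $|B|\le\gamma N$, the accepted sets are exactly the components of $B$. Indeed, by induction along the list, a component is never skipped. Any other connected self-filling set lies in a larger component, which was accepted earlier.

When $T$ is queried, the earlier positive answers depend only on memberships outside $T\cup\Gamma(T)$. The earlier negative answers are decreasing events. By Harris's inequality [Har60], an increasing and a decreasing event are nonpositively correlated under a product measure. Applying it after fixing all memberships outside $T\cup\Gamma(T)$ shows that $T$ is accepted with conditional probability at most $\varepsilon^{|T|}$.

The accepted sets can thus be coupled to lie among the selected sets of Lemma 4. As $7\Delta\sqrt\varepsilon=O(q^{3/2})\le q$ for small $q$, we obtain $B\preceq q$.

**Typicality.** There are $O(N)$ outer wires, and at most $|Z|+|W|+|B|$ blocks are spoiled. Since $n\ge\lambda$, Chernoff bounds give all three conditions for small $p$, except with negligible probability. □

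### A.3 Proof of Lemma 2

Let $\mathsf{Res}$ be the operation that replaces the coordinates outside $B$ by fresh uniform bits. By the definition of $\mathsf{Inv}$, the right-hand side of the lemma is distributed as $(\mathsf{View}(s),\mathsf{Res}(\Phi(s)))$. We must show that applying $\mathsf{Res}$ goes unnoticed.

**Step 1 (Embedding).** Let $(V_i,Y_i)_{i\le\lambda}$ be independent, where $Y_i=F_i(X_i)$ and $V_i$ consists of $F_i$ and its $\delta$-leakage. We build $(\mathsf{View}(s),\Phi(s))$ efficiently from these pairs.

Split the leaking set in $V_i$ into a union of independent sets $W_i\sim\mathrm{Ber}(p)$ and $W_i'\sim\mathrm{Ber}(\delta')$, where $\delta'=(\delta-p)/(1-p)\ge3\delta/4$. Except with probability $2^{-\Omega(\lambda)}$, each $W_i'$ contains at least $\delta n/2$ input wires. If one does not, use default values.

Choose $\pi_i$ uniformly among the permutations that send the exposed coordinates of $x_i$ into $W_i'$. By symmetry, $\pi_i$ is uniform and independent of $(F_i,X_i,W_i)$. Define $x_i$ implicitly by $\pi_ix_i=X_i$. Its exposed bits and the values on $W_i$ can be read from $V_i$. Finally, sample $h,a,b$, and compute the outer wires and
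$$z=h(Y_1,\dots,Y_\lambda)\oplus Aa\oplus Q(b).$$

**Step 2 (Hashing).** Now run this procedure on independent pairs $(V_i',Y_i')$ with $\mathrm H(Y_i'|V_i')\ge n+\alpha S$. Write $\boldsymbol V'$ and $\boldsymbol Y'$ for the two vectors.

The variable $-\log\Pr[Y_i'|V_i']$ exceeds $\ell+u$ with probability at most $2^{-u}$. Truncating it at $\ell\le S$ therefore lowers its mean by less than 2. Hoeffding's inequality gives
$$-\log\Pr[\boldsymbol Y'|\boldsymbol V']\ge\lambda(n+3\alpha S/4)\ge N+\alpha\lambda S/4,$$
except with probability $2^{-\Omega(\lambda)}$. Replacing $\boldsymbol Y'$ by a uniform string on the exceptional event yields min-entropy at least $N+\alpha\lambda S/4-1$ for every value of $\boldsymbol V'$.

By the leftover hash lemma, at a statistical cost of $2^{-\Omega(\lambda)}$, we may treat $y=h(\boldsymbol Y')$ as uniform and independent of $(\boldsymbol V',h)$. The leaked hash values $L_h$ are at most $\beta N$ bits, arbitrarily correlated with $(\boldsymbol V',h,y)$. All these variables remain independent of $(a,b)$.

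**Step 3 (Extraction).** Let
$$\Xi=\big(\boldsymbol V',\,h,\,L_h,\,y|_B,\,a|_K,\,\text{the bits of the spoiled blocks}\big).$$
Together with independent coins, $\Xi$ determines the view and $z|_B$. Write $\bar B=[N]\setminus B$. Given $\Xi$, the collision probability $\mathrm{cp}$ of $y|_{\bar B}$ is at most its guessing probability. Since only $L_h$ helps in guessing, $\mathbf E[\mathrm{cp}]\le2^{\beta N-|\bar B|}$.

Given $\Xi$, the string $g=Aa\oplus Q(b)$ is independent of $y$. Consider its parity on a nonempty set $T\subseteq\bar B$.

- If $|T|\le\gamma N$, then $T$ has at least $\frac34d|T|$ unique neighbours and fewer than $\frac12d|T|$ edges into $K$. Some unique neighbour lies outside $K$, so the parity is unbiased.
- If $|T|>\gamma N$, then $T$ meets more than $2\beta N$ blocks, of which more than $\beta N$ are unspoiled. Each of these contributes an independent nonzero bilinear form, whose bias is at most $1/2$.

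Every nontrivial Fourier coefficient of $g|_{\bar B}$ thus has magnitude at most $2^{-\beta N}$. By Cauchy–Schwarz, Parseval and Jensen, the average distance of $z|_{\bar B}$ from uniform, given $\Xi$, is at most
$$2^{-\beta N}\sqrt{2^{|\bar B|}\,\mathbf E[\mathrm{cp}]}\le2^{-\beta N/2}.$$
So with the primed pairs, $\mathsf{Res}$ changes the joint distribution by $2^{-\Omega(\lambda)}$.

**Step 4 (Conclusion).** Fix a polynomial bound on the size of the distinguisher. For any sufficiently large polynomial $t$, take the primed pairs given by Definition 2. Replace the real pairs by the primed ones one at a time, apply $\mathsf{Res}$, and replace them back. The advantage is at most $2\lambda/t+2^{-\Omega(\lambda)}$ for all large $\lambda$ and every typical pattern. As $t$ is arbitrary, it is negligible. □

### A.4 Proof of Lemma 3

If the tree is not exposed, some unexposed leaf has a path to the output with no leaking wire. Flipping this leaf flips the output and preserves the leakage. This proves the first claim.

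For the second, let $X$ count the unexposed leaves with such a path. Let $I\ge1$ be the number of wires shared by the paths of two independent uniform unexposed leaves. At least half of the leaves are unexposed, so $\Pr[I\ge j]\le4\cdot2^{-j}$. By Chebyshev's inequality,
$$\Pr[X=0]\le\frac{\mathbf E[X^2]}{\mathbf E[X]^2}-1=\mathbf E\big[(1-p)^{-I}-1\big]\le4\sum_{j\ge1}2^{-j}\big((1-p)^{-j}-1\big)=\frac{8p}{1-2p}\le10p.\qquad\square$$

### A.5 Security over Many Cycles

We first show that the basic generator is $(p,q)$-secure for small $p$ and $q=p^{1/13}$.

**Exposed sets.** Initially, no memory bit is exposed. Within a cycle, let $Z^{(1)}$ be the set of exposed trees. Let $W^{(j)}$ be the leaking outer wires of round $j$, and put
$$B^{(j)}=B(Z^{(j)},W^{(j)}),\qquad Z^{(j+1)}=B^{(j)}\cap[M].$$
A released or stored bit is exposed if its position is exposed in its round. These sets depend only on which outer wires and tree wires leak. They are independent of all values and of the sampled parameters.

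Condition on a past in which each memory row is at most half exposed. By Lemma 3, the trees are exposed independently, each with probability at most $10p\le q$.

Suppose inductively that the exposed outputs of the rounds before $j$, together with $Z^{(j)}$, lie inside a $\mathrm{Ber}(q)$ set $(O',Z')$ that is independent of later leakage. Then $B^{(j)}\subseteq B(Z',W^{(j)})$, and $(Z',W^{(j)})$ is independent of $O'$. Lemma 1 places the latter exposed set inside a $\mathrm{Ber}(q)$ set that is independent of $O'$. This continues the induction, with negligible error per round.

Thus the exposed outputs of the whole cycle are jointly $\preceq q$. Except with negligible probability, all patterns are typical and, by the Chernoff bound, each new row is at most half exposed. Induction over cycles gives the second condition of Definition 1.

From now on, fix the leaking outer wires and tree wires of the entire run, and assume that none of these exceptional events occurs.

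**The simulator.** In each cycle, the simulator receives the exposed released bits. It draws the exposed stored and discarded bits uniformly, including those of the last register.

It then works backwards, for $j=J,\dots,1$. It knows the required values on $B^{(j)}$ and applies $\mathsf{Inv}$ to obtain a register for round $j$. This register gives the leakage of round $j$. Its restriction to $Z^{(j)}$ completes the required values for round $j-1$.

Finally, it simulates the trees. The exposed leaves keep the values chosen in the previous cycle. The other leaves are drawn uniformly, subject to the required sum if the tree is exposed. This is possible because every row has an unexposed leaf.

**Hybrids within a cycle.** Consider Step 2 alone, with a uniform first register. Record $\Phi$, the first register on $Z^{(1)}$, the leakage and the round outputs.

In hybrid $j$, the outputs of rounds $1,\dots,j$ and the register after round $j$ are uniform. These rounds are simulated backwards, and the later ones are real. Hybrid $0$ is real, and hybrid $J$ is simulated. Hybrids $j-1$ and $j$ are the same efficient function of the two sides of Lemma 2 for round $j$: earlier rounds need only its register on $Z^{(j)}$, and later rounds need only its result. Hence hybrids $0$ and $J$ are indistinguishable.

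**Hybrids across cycles.** In hybrid $t$, the first $t$ cycles are simulated. The memory is then filled with the simulator's values on the exposed bits and fresh uniform values elsewhere. Later cycles are real.

In hybrid $t-1$, the first register of cycle $t$ is uniform and independent of the past, because every row has a fresh bit. By Lemma 3, the tree simulation reproduces the tree leakage exactly, using only the past and this register on $Z^{(1)}$. Hybrids $t-1$ and $t$ are therefore the same efficient function of the real and simulated records of Step 2. This gives the first condition of Definition 1.

**The final generator.** Declare an output exposed if its depth-five tree is exposed. The output wire is ignored here, since it belongs to the consumer.

The simulator draws all 32 leaves of each tree uniformly, subject to the given sum when the tree is exposed. It passes the exposed leaves to the 32 basic simulators. Once the basic generators have been replaced by their simulations, Lemma 3 shows that this is exact.

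By monotonicity, we may bound the exposed outputs by assuming that leaves are exposed independently with probability $q$. Different trees are then independent. Let $u_j$ be the exposure probability of a subtree of depth $j$, ignoring its output wire. Then $u_0=q$ and $u_{j+1}\le(u_j+p)^2$. For $p\le1/4$, induction gives
$$u_j\le\max\{4p^2,\,(4q)^{2^j}/4\}.$$
Since $q^{32}=p^{32/13}=o(p^2)$, we have $u_5\le4p^2$ for small $p$. The final generator is therefore $(p,4p^2)$-secure.

### A.6 The Converse

Let $F$ map the initial memory of a linear-size $(p,q)$-secure generator to its first output. Pad the input with unused bits to a length $n\ge\lambda$ that is independent of $R$. Including its output wires, $F$ has size at most $S=c_1R+s_1$, for an integer constant $c_1$ and a polynomial $s_1(\lambda)\ge n$. Put $\theta=(1-p)(1-q)$, $R=\lceil4s_1/\theta\rceil$ and $\delta=p$.

Take $Y'=U_1$. Let $V'$ consist of $F$, the simulated leakage, and an independent $p$-leakage of the output and padding wires. This pair is indistinguishable from the real one. The bits of $U_1$ that are neither exposed nor leaked remain uniform, so for large $\lambda$,
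$$\mathrm H(Y'|V')\ge\theta R-1\ge n+\frac{\theta R}{2}\ge n+\frac{\theta}{2(c_1+1)}\,S.$$
This completes the proof of Theorem 1. □

## B Proof of Theorem 2

Throughout, $n=\lambda$.

### B.1 A Criterion for Pseudoentropy

**Lemma 5.** *Let $(V,Y)$ have polynomial length, and associate with each value $v$ a nonempty set $\mathcal Y_v$ of strings of the same length as $Y$. Given $V$, let $Y_1^*,\dots,Y_J^*$ be fresh independent uniform elements of $\mathcal Y_V$, where $J\le2^u$. Suppose that, for every polynomial-size circuit family $D$ with values in $[0,1]$ and all large $\lambda$, the event*
$$\mathcal E=\big\{\,|\mathcal Y_V|\ge2^u\ \text{ and }\ D(V,Y)\le\max_iD(V,Y_i^*)\,\big\}$$
*has probability at least $\tau$. Then $Y$ has pseudoentropy $\tau(u-\log J)-1$ given $V$.*

*Proof.* Given $D$, let $Y_D$ be a maximizing $Y_i^*$ on $\mathcal E$, and $Y$ otherwise. Then $D(V,Y_D)\ge D(V,Y)$ always. Also $\Pr[Y_D=y,\mathcal E\mid V=v]\le J2^{-u}$ for all $v,y$. Hence
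$$\mathrm H(Y_D|V)\ge\mathrm H(Y_D,\mathbb 1_{\mathcal E}|V)-1\ge\tau(u-\log J)-1.$$

The laws of pairs $(V,Y')$ satisfying this entropy bound form a compact convex set. Suppose that, for some polynomial $t$ and infinitely many $\lambda$, each of them is distinguished from $(V,Y)$ by a circuit of size $t$ with advantage above $1/t$. Allowing complemented circuits, the minimax theorem gives one distribution over circuits whose acceptance probability on $(V,Y)$ exceeds that on every such pair by at least $1/t$.

By Hoeffding's inequality and a union bound over inputs, an average $D$ of polynomially many of these circuits approximates the mixture within $1/(3t)$ everywhere. Then $\mathbf E[D(V,Y)]>\mathbf E[D(V,Y_D)]$, a contradiction. □

### B.2 Random Local Functions

Let $P$ satisfy Assumption 1, with arity $k\ge2$, and take $F=f_{\mathcal H}$ with $m=100n$ tuples. Implement $F$ with a chain of copy gates for each variable and a predicate circuit for each tuple. Assign every non-input wire to a tuple whose variables determine its value. Pad so that each tuple owns exactly $w'=O(1)$ wires. Then $S=n+w'm=O(n)$, and the leaking set, indexed by owners, is independent of $\mathcal H$.

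**Closing the leakage.** Let $Z_0$ consist of the variables $1$ and $2$ and those whose input wire leaks. Let $E_0$ be the set of tuples that own a leaking wire. Start with $E=E_0$, and always let $Z$ be the union of $Z_0$ and the variables of the tuples in $E$. Repeatedly add to $E$ any tuple with at least two variables in $Z$.

For the final sets, let $V$ consist of $\mathcal H$, the leaking set and $X|_Z$. This determines the $\delta$-leakage efficiently, so it suffices to bound the pseudoentropy of $Y=F(X)$ given $V$. Let $\mathcal Y_V$ be the set of strings that agree with $Y$ on $E$. It is determined by $V$.

Call $V$ *small* if $|E|\le m/2$ and $|Z|\le n/2$. We claim that, for a small constant $\delta$, this has probability $1-o(1)$. For $t\le n/(2k)$, the probability that some $t$ tuples cover fewer than $(k-\frac32)t$ variables is at most
$$\binom mt2^{kt}(2kt/n)^{3t/2}\le\big(c_2\sqrt{t/n}\big)^t,$$
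for a constant $c_2$. The sum over $1\le t\le\gamma'n$ is $o(1)$ for a small constant $\gamma'$ that does not depend on $\delta$.

After $j$ additions, the $|E_0|+j$ tuples of $E$ cover at most $|Z_0|+k|E_0|+(k-2)j$ variables. Outside the event just bounded, and as long as $|E|\le\gamma'n$, this forces $j\le2|Z_0|+3|E_0|$. With probability $1-o(1)$, both $|Z_0|$ and $|E_0|$ are $O(\delta n)$. For small $\delta$, the process therefore stops with $|E|,|Z|=O(\delta n)$, which proves the claim.

Each tuple outside $E$ has a *type*: either it avoids $Z$, or it has a specified variable $j\in Z$ in a specified slot and avoids $Z$ elsewhere. Condition on the leaking set, on $E$, on the tuples in $E$ and on the types. Changing the remaining entries within $[n]\setminus Z$ does not change the closure. Hence these entries form independent uniform tuples of distinct elements of $[n]\setminus Z$.

**The reduction.** We verify the hypothesis of Lemma 5 with $J=19$, $\tau=1/20$ and $u=m/2$. Suppose that $\Pr[\mathcal E]<1/20$ for some $D$ and infinitely many $n$.

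Let $\mathsf{Test}(v,y)$ accept if $v$ is small and $D(v,y)$ strictly exceeds the value of $D(v,\cdot)$ on each of 19 fresh samples from $\mathcal Y_v$. It accepts the real pair with probability at least $19/20-o(1)$. By symmetry, it accepts a uniform $y\in\mathcal Y_v$ with probability at most $1/20$.

We are given a challenge of $n^3$ tuples, whose labels are either uniform or computed from a seed $x^*$. For each of the two bijections $g:\{0,1\}\to\{1,2\}$, do the following.

1. Sample $V$, including uniform values $x|_Z$. Abandon this run if $V$ is not small. Compute $y|_E$.
2. For each tuple outside $E$, scan forward in the challenge to the next unused tuple that matches its type. If the type avoids $Z$, a match must avoid $Z$. If the type has $j\in Z$ in some slot, a match must have $g(x_j)$ in that slot and avoid $Z$ elsewhere.
3. Overwrite the tuple's entries outside $Z$ with those of its match, and use the label of the match as its bit of $y$.
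4. Run $\mathsf{Test}$ on the resulting pair.

Accept if either run accepts.

A challenge tuple matches a given type with probability at least $3^{-k}/n$. The scan therefore needs $O(n^2)$ tuples in expectation, and exhausts the challenge with probability $o(1)$. Up to this event, the description of the types shows that the overwriting preserves the law of $V$.

With uniform labels, $y$ is uniform in $\mathcal Y_V$ in each run, so we accept with probability at most $1/10$.

With real labels, $x^*_1\ne x^*_2$ holds with probability $1/2$. In that case, one of the bijections satisfies $x^*_{g(0)}=0$ and $x^*_{g(1)}=1$. Its run evaluates $F$ on the input that equals $x$ on $Z$ and $x^*$ elsewhere. This input is uniform, because $1,2\in Z$. We thus accept with probability at least $19/40-o(1)$.

The advantage is at least $3/8-o(1)>1/3$, contradicting Assumption 1. Lemma 5 now gives pseudoentropy $(50n-\log19)/20-1\ge2n$ for large $n$. Since $S=O(n)$, this is a surplus generator.

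### B.3 Exponentially Secure Generators

Let $F$ satisfy Assumption 2, and put $L=\lfloor\kappa n/4\rfloor$. Choose a constant $\delta>0$ so that at most $L$ wires leak with probability $1-o(1)$. Let $V$ consist of $F$ and its $\delta$-leakage, and put $\mathcal Y_v=\{0,1\}^{4n}$ and $J=12\cdot2^L$.

Given a polynomial-size $D$, test a string $y$ as follows. Draw the leaking set, and reject if it has more than $L$ wires. For each assignment of values to it, form the corresponding $v$ and draw $J$ uniform strings. Accept if, for some assignment, $D(v,y)$ strictly exceeds $D(v,\cdot)$ on all $J$ strings.

The test has size $2^{2L}\mathrm{poly}(n)\le2^{\kappa n}$. It accepts a uniform string with probability at most $2^L/(J+1)\le1/12$. Hence it accepts $F(X)$ with probability at most $5/12$.

The true leaked values are among the assignments tried, so $\Pr[\mathcal E]\ge7/12-o(1)\ge1/2$, with $u=4n$. Lemma 5 gives pseudoentropy at least $(4n-L-4)/2-1\ge3n/2$ for large $n$. Since $F$ has size $O(n)$, it is a surplus generator. □
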